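\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}\ }
\newcommand{\pf}[1]{\par\medskip\noindent\emph{#1}\ }
\newcommand{\done}{\hfill$\square$\par}

\begin{document}
\title{Exact design conditions for the strong consistency of M-estimates
in linear models under a first moment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}\quad
Wang and Hu proved that a convex M-estimate with an integrable score is
strongly consistent if the largest leverage is $O(n^{-1})$ and the score
satisfies two regularity conditions. We replace the regularity conditions by
identifiability, allow dependent errors, and obtain a weaker design condition
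under which the largest leverage need not tend to zero. This condition is
also necessary when the loss and the error law may vary between observations.
For a single loss with a continuous mean score and identically distributed
errors, we find the exact condition on the Gram matrices for uniform strong
consistency of the fitted values.

\smallskip
\noindent\textbf{MR(2010) Subject Classification}\quad 62F12, 62J05, 60F15

\bigskip
Let the observations follow the linear model
\begin{equation}\label{model}
Y_i=x_i'\beta_0+e_i,\qquad i=1,2,\ldots,n,
\end{equation}
with nonrandom $x_i\in\R^p$, an unknown $\beta_0\in\R^p$ and random errors
$e_i$. An M-estimate $\hat\beta_n$ is any minimizer of
\begin{equation}\label{crit}
L_n(\beta)=\sum_{i=1}^n\rho_i(Y_i-x_i'\beta),
\end{equation}
where each $\rho_i:\R\to\R$ is convex and not monotone. The classical case is
that of a single loss, $\rho_i=\rho$. It includes least squares, Huber's
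estimate, regression quantiles and $\rho(u)=|u|^q$, $q\ge1$.

Fix a function $\psi_i$ lying between the left and right derivatives
$\psi_{i-}$ and $\psi_{i+}$ of $\rho_i$; the index is dropped for a single
loss. Put $u^+=\max(u,0)$, $S_n=\sum_{i\le n}x_ix_i'$ and
$d_n=\max_{i\le n}x_i'S_n^{-1}x_i$. Throughout, $S_{n_0}$ is positive definite
for some $n_0$, and $S_n^{-1}$ and $\hat\beta_n$ are considered for
$n\ge n_0$.

Our starting point is the following theorem of Wang and Hu (2015).

\head{Theorem A.} Let $\rho_i=\rho$ and let the errors be independent and
identically distributed (i.i.d.). Suppose that, for some $\Delta,C_0,C_1>0$,
\begin{gather}
\psi(u+h)-\psi(u)\le C_0\qquad(u\in\R,\ 0<h<\Delta),\label{inc}\\
\E\psi(e_1)=0,\qquad|\E\psi(e_1+u)|\ge C_1|u|\qquad(|u|<\Delta).\label{slope}
\end{gather}
If $d_n=O(n^{-1})$, then $\hat\beta_n\to\beta_0$ a.s.

\medskip
Zhao (2002) had needed a moment of $\psi(e_1)$ of order greater than one.
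Versions for dependent errors are given by Wu and Jiang (2011), Wang et
al.\ (2013) and Wang and Hu (2017); to our knowledge, this line of work always
assumes a power bound on $d_n$. Exact conditions under a first moment are
known for linear statistics. Jamison, Orey and Pruitt (1965) found them for
weighted averages, Chen, Zhu and Fang (1996) for more general weighted sums,
and Jin and Chen (1999) for least squares with i.i.d.\ errors. We give exact
conditions for convex M-estimates.

The design will be measured through absolute values rather than squares. Set
\[
|\gamma|_n=\sum_{i=1}^n|x_i'\gamma|,\qquad
s_n=\sup\{|x_n'\gamma|:|\gamma|_n\le1\},\qquad
N(t)=\#\{n\ge1:ts_n\ge1\},
\]
so that $0\le s_n\le1$ and $|x_n'\gamma|\le s_n|\gamma|_n$. The design
conditions are as follows.
\begin{itemize}
\item[(D1)] $|\gamma|_n\to\infty$ for every $\gamma\ne0$.
\item[(D2)] $N(t)\le Ct$ for some constant $C$ and all $t\ge0$.
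\item[(D3)] There are $m\ge1$ and $c>0$ such that, for all large $n$,
\[
\sum_{i=1}^n(|x_i'\gamma|-c)^+\ge c|\gamma|_n
\]
for every unit vector $\gamma$ that is orthogonal to $p-1$ linearly
independent vectors among $x_m,\ldots,x_n$ (for $p=1$, take $\gamma=\pm1$).
\end{itemize}
For $p=1$, (D2) is the counting condition of Jamison, Orey and Pruitt for the
weights $|x_i|$. Condition (D3) concerns the sum of the distances from the
design points to a hyperplane spanned by design points. It asks that a fixed
share of this sum come from points not close to the hyperplane.

The conditions on the errors and losses are as follows.
\begin{itemize}
\item[(E1)] There is a constant $C'$ such that
$\Var\sum_{i\le n}f_i(e_i)\le C'\sum_{i\le n}\Var f_i(e_i)$ for all $n$ and
all bounded nondecreasing functions $f_i$.
\item[(E2)] $\E\psi_i(e_i)=0$, and there is a random variable $F\ge0$ with
$\E F<\infty$ and $P(|\psi_i(e_i)|>t)\le P(F>t)$ for all $i$ and $t$.
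\item[(E3)] $\liminf_{i\to\infty}\E\min\{1,|\psi_i(e_i+t)-\psi_i(e_i)|\}>0$
for every $t\ne0$.
\end{itemize}
Condition (E1) holds for pairwise negatively quadrant dependent errors, since
all the covariances are then nonpositive (Lehmann, 1966). This includes
pairwise independent and negatively associated errors. It also holds for
extended negatively dependent errors, by the Rosenthal inequality of Shen
(2011) with exponent two. For a single loss and identically distributed
errors, (E2) and (E3) say exactly that
\begin{equation}\label{ident}
\E\psi(e_1)=0\quad\text{and}\quad\E\psi(e_1+t)\ne0\ \text{ for all }t\ne0,
\end{equation}
where the last expectation may be infinite. By monotonicity, \eqref{slope}
implies \eqref{ident}.

\head{Theorem 1.} (a) If (D1)--(D3) hold, then $\hat\beta_n\to\beta_0$ a.s.\
for all losses and errors satisfying (E1)--(E3).

(b) If one of (D1)--(D3) fails, there are losses $\rho_i$ and independent
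errors satisfying (E1)--(E3) for which $\hat\beta_n$ is not strongly
consistent.

\head{Corollary.} Let $\rho_i=\rho$, and let the errors be identically
distributed and satisfy (E1) and \eqref{ident}. Then $\hat\beta_n\to\beta_0$
a.s.\ in each of the following cases:
\begin{itemize}
\item[(i)] $d_n=O(n^{-1})$;
\item[(ii)] $\liminf_n|\gamma|_n/n>0$ for every $\gamma\ne0$, and
$\sum_{i\le n}\|x_i\|^r=O(n)$ for some $r>1$, where $\|\cdot\|$ is the
Euclidean norm;
\item[(iii)] the $x_i$ take finitely many values and $S_n^{-1}\to0$.
\end{itemize}

The examples in Theorem 1(b) use losses that change with $i$. The next theorem
has a converse within the setting of Theorem A. It involves the largest
absolute row sum of the hat matrix,
\[
\Lambda_n=\max_{j\le n}\sum_{i=1}^n|x_j'S_n^{-1}x_i|\le nd_n,
\]
and the conclusion
\begin{equation}\label{fit}
\max_{i\le n}|x_i'(\hat\beta_n-\beta_0)|\to0\quad\text{a.s.}
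\end{equation}
This implies $\hat\beta_n\to\beta_0$ a.s., and is equivalent to it when the
design is bounded.

\head{Theorem 2.} (a) Let $\rho_i=\rho$, and let the errors be identically
distributed and satisfy (E1) and \eqref{ident}. Suppose that
$G(t)=\E\psi(e_1+t)$ is finite near $0$ and continuous at $0$. If (D1) and
(D2) hold and $\Lambda_n=O(1)$, then \eqref{fit} holds.

(b) If one of these three design conditions fails, there are signs
$\sigma_i=\pm1$ and i.i.d.\ errors with mean zero such that \eqref{fit} fails
for least squares with the design $\{\sigma_ix_i\}$.

\pf{Proof.} The two theorems and the Corollary are proved in the Appendix.

\pf{Remark 1.} Case (i) of the Corollary contains Theorem A. It removes
\eqref{inc}, so that $\rho$ may grow at any rate. It replaces \eqref{slope} by
\eqref{ident}, so that the mean score may be arbitrarily flat at zero. It also
weakens independence to (E1). Case (iii) covers arbitrarily unbalanced
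analysis of variance designs, where $d_n$ may tend to zero arbitrarily slowly.
In case (ii), $d_n$ may stay away from zero: take $p=1$, $r=3/2$,
$x_n=n^{2/3}$ if $n$ is a power of two, and $x_n=1$ otherwise. That
identifiability suffices for convex criteria is familiar when the observations
themselves are i.i.d.\ (Haberman, 1989).

\pf{Remark 2.} The sequence $\{S_n\}$ determines each $x_i$ up to sign, and
all our design conditions are unaffected by signs. Theorem 2 therefore gives
the weakest condition on $\{S_n\}$ that guarantees \eqref{fit}. It also shows
that Gram matrices which guarantee \eqref{fit} for least squares do so for
every loss in part (a). No slower rate for $d_n$ can replace $O(n^{-1})$ in
Theorem A. Indeed, if $p=1$ and $x_i\downarrow0$ slowly enough, then
$nd_n\le x_1^2/x_n^2$ grows as slowly as we wish, whereas
$\Lambda_n=x_1\sum_{i\le n}x_i/\sum_{i\le n}x_i^2\to\infty$.

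\pf{Remark 3.} Two questions about a single loss and i.i.d.\ errors are not
settled here. We do not claim that $\Lambda_n=O(1)$ is necessary when the
signs of the $x_i$ are prescribed. For unbounded designs, our conditions are
shown to be sufficient for $\hat\beta_n\to\beta_0$, but exact only for
\eqref{fit}.

\newpage
\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\section*{Appendix}

We take $\beta_0=0$, which loses no generality, and begin with five lemmas.
The main one is Lemma 2, a strong law that is uniform over all directions
$\gamma$, however different the growth rates of $|\gamma|_n$ may be. By
monotonicity in $n$ and compactness of the unit sphere, (D1) implies
\begin{equation}\label{dini}
\inf_{\|\gamma\|=1}|\gamma|_n\to\infty.
\end{equation}
Write $\overline W=W-\E W$ and $\phi(y,t)=(y+t)^+-y^+$. The function $\phi$ is
$1$-Lipschitz in $t$, $\phi(y,0)=0$, and
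\begin{equation}\label{add}
\phi(y,t+t')=\phi(y,t)+\phi(y+t,t').
\end{equation}

Lemma 1 combines the truncation of Jamison, Orey and Pruitt (1965) with the
monotone interpolation of Etemadi (1981). For scalar weighted strong laws under
pairwise independence, see also Wang and Bhaskara Rao (1985).

\head{Lemma 1.} Assume (D2) and (E1). Let $W_i=f_i(e_i)\ge0$, where the $f_i$
are all nondecreasing or all nonincreasing, and suppose that
$P(W_i>t)\le P(F>t)$ for all $i,t$, with $F\ge0$ integrable. Let
$I_1,I_2,\ldots$ be disjoint finite sets of indices. Let $y_i,b_i,K$ be
constants with $|b_i|\le Ks_i$ and $\sum_{i\in I_l}|b_i|\le K$. Then, almost
surely, $\sup_l\sum_{i\in I_l}|b_i\overline W_i|<\infty$ and
\[
\sup_{a\in\R,\ n\ge1}\Big|\sum_{i\in I_l,\ i\le n}
\phi(y_i-a,b_i)\overline W_i\Big|\to0\qquad(l\to\infty).
\]

\pf{Proof.} Indices with $s_i=0$ contribute nothing and are discarded. We
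first show that, for any constants $0\le v_i\le|b_i|$,
\begin{equation}\label{scalar}
\sum_{i\in I_l}v_i\overline W_i\to0\quad\text{a.s.}
\end{equation}
By (D2),
\[
\sum_i\min(1,s_i^2t^2)\le N(t)+\sum_{j\ge0}4^{-j}N(2^{j+1}t)\le5Ct
\qquad(t\ge0).
\]
Hence $W_i^*=\min(W_i,1/s_i)$ satisfies
\[
\sum_iP(W_i\ne W_i^*)\le\sum_is_i^2\E(W_i^*)^2\le5C\,\E F<\infty.
\]
Thus $W_i=W_i^*$ eventually, a.s. Moreover, (E1) gives
$\sum_l\Var(\sum_{i\in I_l}v_iW_i^*)<\infty$, so that
$\sum_{i\in I_l}v_i(W_i^*-\E W_i^*)\to0$ a.s. Finally, $s_i\to0$ by (D2), and
so $0\le\E(W_i-W_i^*)\le\E(F-1/s_i)^+\to0$. This proves \eqref{scalar}. The
first assertion follows by taking $v_i=|b_i|$ and using
\begin{equation}\label{abs}
|\overline W_i|\le\overline W_i+2\E F.
\end{equation}

For the second assertion, treat positive and negative $b_i$ separately. Since
$\phi(y,t)=-\phi(y+t,-t)$, we may assume $b_i\ge0$. Put
\[
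\chi_i(z)=\min\{1,(z-i+1)^+\},\qquad v_i(a,z)=\phi(y_i-a,b_i)\chi_i(z).
\]
For an integer $n$, $\chi_i(n)$ is the indicator of $i\le n$. The first factor
of $v_i$ decreases continuously in $a$ from $b_i$ to $0$, and the second
increases continuously in $z$ from $0$ to $1$. Fix an integer $R\ge1$. For
each $l$ choose grids
\[
-\infty=a_0\le\cdots\le a_R=\infty,\qquad-\infty=z_0\le\cdots\le z_R=\infty
\]
such that $\sum_{i\in I_l}\phi(y_i-a,b_i)$ and $\sum_{i\in I_l}b_i\chi_i(z)$
change by at most $K/R$ between neighbouring points. If $a_{j-1}\le a\le a_j$
and $z_{k-1}\le z\le z_k$, then
$v_i(a_j,z_{k-1})\le v_i(a,z)\le v_i(a_{j-1},z_k)$, and the differences between
these two bounds sum over $I_l$ to at most $2K/R$. As $W_i\ge0$, it follows
that
\[
\sup_{a,z}\Big|\sum_{i\in I_l}v_i(a,z)\overline W_i\Big|
\le\max_{0\le j,k\le R}\Big|\sum_{i\in I_l}v_i(a_j,z_k)\overline W_i\Big|
+\frac{2K\,\E F}{R}.
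\]
The sets $I_l$ are disjoint, so each pair $(j,k)$ defines one sequence of
weights to which \eqref{scalar} applies. Let $l\to\infty$ and then
$R\to\infty$. \done

\head{Lemma 2.} Assume (D1), (D2) and (E1). Let $W_i=f_i(e_i)$ with $f_i$
nondecreasing, and suppose that $P(|W_i|>t)\le P(F>t)$ for all $i,t$, with
$F\ge0$ integrable. Then
\[
\sup_{a\ge0,\ \gamma\ne0}\frac1{|\gamma|_n}
\Big|\sum_{i=1}^n(x_i'\gamma-a)^+\overline W_i\Big|\to0\quad\text{a.s.}
\]

\pf{Proof.} By passing to positive and negative parts, we may take $W_i$ as in
Lemma 1. We prove that for every subspace $V\subset\R^p$, every real sequence
$y=(y_i)$ and every $K>0$,
\begin{equation}\label{ind}
U_n(V,y,K):=\sup_{a\in\R}\ \sup_{\gamma\in V,\ |\gamma|_n\le K}
\Big|\sum_{i=1}^n\phi(y_i-a,x_i'\gamma)\overline W_i\Big|\to0\quad\text{a.s.}
\end{equation}
The lemma follows from the case $V=\R^p$, $y=0$, $K=1$, by homogeneity in
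$(a,\gamma)$.

We use induction on $\dim V$, the case $V=\{0\}$ being trivial. Write
$V=V_0\oplus\R v$ and assume \eqref{ind} for $V_0$ and all $y,K$. Let
$r_n=\min\{|\gamma|_n:\gamma\in v+V_0\}$, with $r_0=0$. This sequence is
nondecreasing, and it tends to infinity by \eqref{dini}. For $l\ge0$ put
$m_l=\max\{n\ge0:r_n\le2^l\}$, so that $m_l\to\infty$, and choose
$\gamma_l\in v+V_0$ with $|\gamma_l|_{m_l}\le2^l$. For $l\ge1$ define
\[
I_l=\{i:m_{l-1}<i\le m_l\},\qquad b_i=2^{-l}x_i'\gamma_l\quad(i\in I_l),
\]
and let $b_i=0$ for $i\le m_0$. Some $I_l$ may be empty. We have
$|b_i|\le s_i$ and $\sum_{i\in I_l}|b_i|\le1$.

Since $|t|=\phi(0,t)+\phi(0,-t)$, the induction hypothesis and \eqref{abs}
show that, a.s.\ for all large $n$,
\[
\sum_{i\le n}|x_i'\alpha|\,|\overline W_i|\le(1+2\E F)|\alpha|_n
\qquad\text{for all }\alpha\in V_0.
\]
Apply this with $n=m_{l-1}$ and $\alpha=\gamma_l-\gamma_{l-1}$, for which
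$|\alpha|_n\le2^{l+1}$, and use the first assertion of Lemma 1 on $I_l$. For
$A_l=\sum_{i\le m_l}|x_i'\gamma_l|\,|\overline W_i|$ we get
$A_l\le A_{l-1}+O(2^l)$ a.s. Hence there is an a.s.\ finite $B$ with
\begin{equation}\label{Al}
A_l\le B2^l\qquad(l\ge0).
\end{equation}

Fix an integer $R\ge1$. Let $n\in I_l$ with $l>R$, and let
$\gamma\in tv+V_0$ satisfy $|\gamma|_n\le K$. Since $|t|r_n\le K$ and
$r_n>2^{l-1}$, we have $|t|\le2K2^{-l}$. For $j\le l$, the vector
$\alpha_j=\gamma-t\gamma_j$ therefore satisfies
\[
\alpha_j\in V_0,\qquad|\alpha_j|_{\min(n,m_j)}\le3K.
\]
Split the sum in \eqref{ind} into the part with $i\le m_{l-R}$ and the parts
with $i\in I_j$, $i\le n$, for $l-R<j\le l$.

In the first part, replace $\gamma$ by $\alpha_{l-R}$. By \eqref{Al}, the
change is at most $|t|A_{l-R}\le2KB2^{-R}$. The resulting sum has absolute
value at most $U_{m_{l-R}}(V_0,y,3K)$.

On $I_j$ we have $x_i'\gamma=t2^jb_i+x_i'\alpha_j$. Replace $t2^j$ by a point
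$g$ of the finite set $2^{-R}\mathbb Z\cap[-2K,2K]$ within distance $2^{-R}$
of it. By \eqref{Al}, this changes the sum over $I_j$ by at most $B2^{-R}$. By
\eqref{add}, the resulting sum has absolute value at most
\[
\Big|\sum_{i\in I_j,\ i\le n}\phi(y_i-a,gb_i)\overline W_i\Big|
+U_{\min(n,m_j)}(V_0,y+gb,3K)+U_{m_{j-1}}(V_0,y+gb,3K).
\]

As $n\to\infty$, also $l\to\infty$, and only finitely many values of $g$
occur. Lemma 1 and the induction hypothesis thus give
\[
\limsup_nU_n(V,y,K)\le(2K+R)B2^{-R}\quad\text{a.s.}
\]
Letting $R\to\infty$ proves \eqref{ind}. \done

\medskip
From now on $u_i=x_i'\gamma$, $t_i=x_i'\beta$ and $\xi_i=\psi_i(e_i)$. The
symbol $o(1)$ denotes a quantity that tends to zero a.s., uniformly in the
vectors $\gamma$ and $\beta$ under consideration. For $\tau>0$ put
\begin{gather*}
\eta_i=\min\{1,\xi_i-\psi_i(e_i-\tau)\},\qquad
\zeta_i=\min\{1,\psi_i(e_i+\tau)-\xi_i\},\\
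Q_n(\gamma,\tau)=\sum_{i=1}^n
\{u_i\xi_i-(u_i-2\tau)^+\eta_i-(-u_i-2\tau)^+\zeta_i\}.
\end{gather*}
By (E3), $\kappa(\tau):=\liminf_i\min(\E\eta_i,\E\zeta_i)$ is positive.

\head{Lemma 3.} Under (D1), (D2) and (E1)--(E3), for each fixed $\tau>0$,
\[
Q_n(\gamma,\tau)\le-\kappa(\tau)\sum_{i=1}^n(|u_i|-2\tau)^++o(1)|\gamma|_n.
\]

\pf{Proof.} Each of the variables
\[
\xi_i,\qquad\xi_i-\eta_i=\max\{\xi_i-1,\psi_i(e_i-\tau)\},\qquad
\xi_i+\zeta_i=\min\{\xi_i+1,\psi_i(e_i+\tau)\}
\]
is a nondecreasing function of $e_i$ and has absolute value at most
$|\xi_i|+1$. Apply Lemma 2 to these three sequences, with $\pm\gamma$ and
$a\in\{0,2\tau\}$. This gives $Q_n=\E Q_n+o(1)|\gamma|_n$. Now
$\E\xi_i=0$, and for any $\kappa'<\kappa(\tau)$ we have
$\min(\E\eta_i,\E\zeta_i)\ge\kappa'$ for all but finitely many $i$. The
exceptional indices contribute $o(1)|\gamma|_n$ by \eqref{dini}. Let
$\kappa'\uparrow\kappa(\tau)$. \done

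\medskip
The right derivative of $z\mapsto L_n(\beta-z\gamma)$ at $z=0$ is
\[
D_n(\beta,\gamma)=\sum_{i\le n,\ u_i>0}u_i\psi_{i+}(e_i-t_i)
+\sum_{i\le n,\ u_i<0}u_i\psi_{i-}(e_i-t_i).
\]
The usual convexity argument compares $L_n(\beta)$ with $L_n(0)$. We shall
need the freedom to move in a direction $\gamma$ other than $\beta$.

\head{Lemma 4.} Let $\varepsilon>0$. Suppose that for every $\beta$ with
$\|\beta\|=\varepsilon$ there is a $\gamma$ with $\beta'\gamma>0$ and
$D_n(\beta,\gamma)<0$. Then every minimizer of $L_n$ has norm less than
$\varepsilon$.

\pf{Proof.} For small $z>0$, the point $\beta-z\gamma$ lies in the open ball of
radius $\varepsilon$ and has a smaller value of $L_n$ than $\beta$. So the
minimum over the closed ball is attained at an interior point, which by
convexity is a global minimizer. The set of global minimizers is convex and
misses the sphere, so it lies in the open ball. \done

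\medskip
The last lemma adapts the necessity argument of Jamison, Orey and Pruitt.

\head{Lemma 5.} Suppose that for every i.i.d.\ sequence $\{Z_i\}$ of symmetric
integrable variables with $P(Z_1=0)>0$, almost surely for all large $n$,
\begin{equation}\label{nec}
\Big|\sum_{i=1}^nx_i'\gamma\,Z_i\Big|\le2|\gamma|_n
\qquad\text{for all }\gamma\in\R^p.
\end{equation}
Then (D1) and (D2) hold.

\pf{Proof.} Suppose that $\sum_i|x_i'\gamma|<\infty$ for some $\gamma\ne0$, and
take $Z_1$ unbounded. The series $\sum_ix_i'\gamma Z_i$ converges a.s., and by
\eqref{nec} its sum is bounded by a constant. But $x_j'\gamma\ne0$ for some
$j\le n_0$, and the $j$th term is unbounded and independent of the others.
This contradiction proves (D1).

Applying \eqref{nec} at $n$ and at $n-1$ gives $s_n|Z_n|\le4$ eventually, a.s.
By the second Borel--Cantelli lemma,
$\E N(|Z_1|/5)=\sum_nP(s_n|Z_n|\ge5)<\infty$. If (D2) fails, there are
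distinct $a_j\ge1$ with $N(a_j)\ge2^ja_j$, $j\ge1$. Let $|Z_1|=5a_j$ with
probability $2^{-j-1}/a_j$, and $Z_1=0$ otherwise. Then $\E|Z_1|<\infty$ but
$\E N(|Z_1|/5)=\infty$, a contradiction. \done

\pf{Proof of Theorem 1(a).} Take $m,c$ from (D3), fix $\varepsilon>0$, and put
$\tau=c\varepsilon/(2p)$. By \eqref{dini}, $x_m,\ldots,x_n$ span $\R^p$ for
large $n$. Given $\beta$ with $\|\beta\|=\varepsilon$, consider the cone of
all $\gamma$ such that, for $m\le i\le n$,
\[
t_i\,x_i'\gamma\ge0\quad\text{if }t_i\ne0,\qquad
x_i'\gamma=0\quad\text{if }t_i=0.
\]
This polyhedral cone contains $\beta$ and contains no line. By the theorems of
Minkowski and Carath\'eodory, $\beta$ is a sum of at most $p$ vectors on its
extreme rays. (This is the conformal decomposition of Rockafellar, 1969.) Each
of these vectors satisfies $p-1$ linearly independent constraints with
equality, so it is orthogonal to $p-1$ linearly independent vectors among
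$x_m,\ldots,x_n$.

One of the summands, call it $\gamma$, has $\beta'\gamma\ge\varepsilon^2/p$.
Then $c\|\gamma\|\ge2\tau$, and (D3) yields
\begin{equation}\label{share}
\sum_{i=1}^n(|u_i|-2\tau)^+\ge c|\gamma|_n.
\end{equation}
Since all the summands belong to the cone, $u_i$ lies between $0$ and $t_i$
for $m\le i\le n$.

Consider such an $i$. If $u_i>0$, then $t_i>0$, and so
$\psi_{i+}(e_i-t_i)\le\xi_i$. If $u_i>2\tau$, then $t_i>\tau$, and so
$\psi_{i+}(e_i-t_i)\le\psi_i(e_i-\tau)\le\xi_i-\eta_i$. Likewise,
$\psi_{i-}(e_i-t_i)$ is at least $\xi_i$ if $u_i<0$, and at least
$\xi_i+\zeta_i$ if $u_i<-2\tau$. Hence the $i$th term of $D_n(\beta,\gamma)$
is at most the $i$th term of $Q_n(\gamma,\tau)$.

The terms with $i<m$ in both sums are bounded by $\|\gamma\|$ times a finite
random variable that does not depend on $n$ or $\beta$. By \eqref{dini} they
are $o(1)|\gamma|_n$. Lemma 3 and \eqref{share} now give
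\[
D_n(\beta,\gamma)\le\{-c\kappa(\tau)+o(1)\}|\gamma|_n,
\]
uniformly on $\|\beta\|=\varepsilon$. By Lemma 4,
$\|\hat\beta_n\|<\varepsilon$ for all large $n$, a.s. Let $\varepsilon\to0$
along a sequence. \done

\pf{Proof of Theorem 1(b).} For $\{Z_i\}$ as in Lemma 5, put $w_i=1+\|x_i\|$
and
\[
e_i=w_iZ_i,\qquad\rho_i(u)=|u|+\frac{u^2}{2w_i},\qquad
\psi_i(u)=\sgn u+\frac u{w_i},
\]
where $\sgn0=0$. Then $\xi_i=\sgn Z_i+Z_i$, so (E2) holds, and (E3) holds
because $P(Z_1=0)>0$. There are subgradients $g_i$ of $\rho_i$ at
$e_i-x_i'\hat\beta_n$ with $\sum_{i\le n}x_ig_i=0$. If
$\|\hat\beta_n\|\le1$, then $|g_i-Z_i|\le2$, and \eqref{nec} follows. By Lemma
5, if (D1) or (D2) fails, one of these estimates is not strongly consistent.

It remains to treat the case in which (D1) holds and (D3) fails. We construct
integers $0=m_0<m_1<\cdots$, losses and independent errors, block by block.
Suppose that this has been done for $i\le m_{k-1}$, with $|\psi_i|\le M$ for
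these $i$ and some $M\ge1$. Put $\mu=2^{-k}$ and $c=\mu/8$. By the failure of
(D3) and by \eqref{dini}, we can choose $n=m_k>m_{k-1}$, a set $J$ of $p-1$
indices in $(m_{k-1},n]$ with linearly independent $x_j$, and a unit vector
$\gamma$ orthogonal to these $x_j$, such that
\begin{equation}\label{bad}
\sum_{i=1}^n(|u_i|-c)^+<c|\gamma|_n,\qquad M|\gamma|_{m_{k-1}}\le c|\gamma|_n.
\end{equation}
Let $T=1+\max_{i\le n}|u_i|$, and define the nondecreasing function
\[
h(t)=\begin{cases}
-n,&t\le-T,\\
-1,&-T<t<-c,\\
\mu,&-c\le t\le0,\\
1,&t>0.
\end{cases}
\]
For $i\in(m_{k-1},n]\setminus J$, choose $\sigma_i=\pm1$ with
$\sigma_iu_i=|u_i|$, and set $\psi_i(t)=\sigma_ih(\sigma_it)$ and
$\rho_i(t)=\int_0^t\psi_i$. Let $e_i=-\sigma_iT$ with probability
$\mu/(n+\mu)$, and $e_i=0$ otherwise.

For $j\in J$, let $e_j=0$, $\rho_j(t)=B|t|$ and $\psi_j=B\sgn$, with $B\ge1$
chosen as follows. The terms of $L_n$ outside $J$ are Lipschitz in $\beta$
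with a nonrandom constant, and $\sum_{j\in J}|x_j'\beta|$ is at least a
positive multiple of the distance from $\beta$ to the line $\R\gamma$. So we
can take a nonrandom $B$ large enough that every minimizer of $L_n$ lies on
this line. This completes block $k$.

All the $\xi_i$ have mean zero. Condition (E2) holds with $F$ equal to $m_k$
with probability $2^{-k}/m_k$, $k\ge1$, and equal to $1$ otherwise. In block
$k$ we have $P(e_i=0)\ge1/2$, and $|\psi_i(t)-\psi_i(0)|\ge1/2$ for
$|t|>2^{-k-3}$. Hence (E3) holds too.

With probability at least $1-2^{-k}$, all errors in block $k$ vanish. Consider
this event, and let $0<z<1/2$. Then $h(-z|u_i|)$ equals $\mu$ if
$|u_i|\le2c$, and is at least $-1$ otherwise. By \eqref{bad}, the sum of those
$|u_i|$ that exceed $2c$ is at most $2c|\gamma|_n$. So, for almost every such
$z$,
\begin{align*}
-\frac{d}{dz}L_n(z\gamma)
&\ge\sum_{m_{k-1}<i\le n}|u_i|h(-z|u_i|)-M|\gamma|_{m_{k-1}}\\
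&\ge\{\mu(1-c)-4c-c\}|\gamma|_n\ge(\mu-6c)|\gamma|_n>0.
\end{align*}
By convexity, every minimizer $z\gamma$ has $z\ge1/2$. Thus
$P(\|\hat\beta_{m_k}\|\ge1/2)\ge1-2^{-k}$ for all $k$. \done

\pf{Proof of the Corollary.} We check (D1)--(D3). Suppose first that, for some
$b>0$ and all large $n$,
\begin{equation}\label{lin}
|\gamma|_n\ge bn\|\gamma\|\qquad(\gamma\in\R^p).
\end{equation}
Then (D1) holds. So does (D3), with $c=\min(b,1)/2$, because
$\sum_{i\le n}(|u_i|-c)^+\ge|\gamma|_n-nc\ge|\gamma|_n/2$ for every unit
vector $\gamma$.

In case (i), the identity $x_j'\gamma=\sum_{i\le n}(x_j'S_n^{-1}x_i)x_i'\gamma$
and the bound $|x_j'S_n^{-1}x_i|\le d_n$ give
$\max_{j\le n}|x_j'\gamma|\le d_n|\gamma|_n$. Therefore $s_n\le d_n$, which
yields (D2). The same inequality yields \eqref{lin}, since
$\max_{j\le n_0}|x_j'\gamma|$ is a norm.

In case (ii), the functions $\gamma\mapsto|\gamma|_n/n$ have a common
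Lipschitz constant, so compactness gives \eqref{lin}. Then
$s_n\le\|x_n\|/(bn)$ for large $n$. Summation over dyadic blocks gives
$\sum_{n>t}n^{-r}\|x_n\|^r=O(t^{1-r})$. Hence, for large $t$,
\[
N(t)\le t+\sum_{n>t}\Big(\frac{t\|x_n\|}{bn}\Big)^r=O(t).
\]

In case (iii), (D1) follows from $|\gamma|_n^2\ge\gamma'S_n\gamma$. If $x_n$ is
the $k$th occurrence of its value, then $s_n\le1/k$, which gives (D2). Only
finitely many unit vectors $\gamma$ occur in (D3), so the nonzero numbers
$|x_i'\gamma|$ have a common lower bound $b>0$. Thus (D3) holds with
$c=\min(b,1)/2$. \done

\pf{Proof of Theorem 2(a).} Fix $0<\delta\le\tau$ with $G(\pm\delta)$ finite.
Consider pairs $\beta,\gamma$ with $|t_i-u_i|<\delta$ for all $i\le n$. If
$u_i>0$, then $t_i>-\delta$, and so $\psi_+(e_i-t_i)\le\psi(e_i+\delta)$. If
$u_i>2\tau$, then $t_i>\tau$, and so $\psi_+(e_i-t_i)\le\xi_i-\eta_i$. With the
corresponding bounds for $u_i<0$, this gives
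\[
D_n(\beta,\gamma)\le Q_n(\gamma,\tau)
+\sum_{i=1}^n|u_i|\{\psi(e_i+\delta)-\psi(e_i-\delta)\}.
\]
By Lemma 3, and by Lemma 2 applied to $\psi(e_i\pm\delta)$,
\begin{equation}\label{near}
D_n(\beta,\gamma)\le-\kappa(\tau)\sum_{i=1}^n(|u_i|-2\tau)^+
+\{G(\delta)-G(-\delta)+o(1)\}|\gamma|_n,
\end{equation}
uniformly over such pairs.

Let $\Lambda\ge1$ bound all the $\Lambda_n$, and let $0<\varepsilon\le1$. Put
$\varepsilon_p=\varepsilon/p$. Successively for $k=p,\ldots,1$, set
$\theta_k=\varepsilon_k^2/(2p\Lambda)$, use the continuity of $G$ to choose
$\delta_k\in(0,\theta_k/2]$ with
\begin{equation}\label{choice}
G(\delta_k)-G(-\delta_k)<\theta_k\,\kappa(\theta_k/2),
\end{equation}
and set $\varepsilon_{k-1}=\delta_k/p$. These constants do not depend on $n$,
and $\varepsilon_0\le\cdots\le\varepsilon_p$.

Both $\Lambda_n$ and \eqref{near} are unaffected by a nonsingular linear change
of the parameter, since \eqref{near} involves $\beta$ and $\gamma$ only through
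the $t_i$ and $u_i$. We may therefore choose coordinates separately for each
$n$. By John's (1948) theorem, every norm on $\R^p$ is within a factor
$\sqrt p$ of a Euclidean norm. After a further orthogonal transformation, we
have
\begin{equation}\label{john}
\frac{\|\beta\|}{\sqrt p}\le\max_{i\le n}|x_i'\beta|\le\|\beta\|
\quad(\beta\in\R^p),\qquad
S_n=\mathrm{diag}(\lambda_1,\ldots,\lambda_p),
\end{equation}
with $\lambda_1\ge\cdots\ge\lambda_p>0$. Let $x_{ik}$ be the $k$th coordinate
of $x_i$. The vector $\alpha=S_n^{-1}\sum_{i\le n}x_i\sgn x_{ik}$ satisfies
$\max_{j\le n}|x_j'\alpha|\le\Lambda$, and its $k$th coordinate is
$\sum_{i\le n}|x_{ik}|/\lambda_k$. So \eqref{john} implies
\begin{equation}\label{col}
\sum_{i=1}^n|x_{ik}|\le\sqrt p\,\Lambda\lambda_k\qquad(1\le k\le p).
\end{equation}

Let $\beta=(\beta_1,\ldots,\beta_p)'$ have norm $\varepsilon$. Some coordinate
has absolute value at least $\varepsilon_p$, so there is a smallest $k$ with
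$|\beta_k|\ge\varepsilon_k$. Take
$\gamma=(0,\ldots,0,\beta_k,\ldots,\beta_p)'$. Then $\beta'\gamma>0$, and by
\eqref{john},
\[
|u_i|\le1,\qquad|t_i-u_i|\le\|\beta-\gamma\|<p\varepsilon_{k-1}=\delta_k.
\]
By \eqref{col} and the ordering of the eigenvalues,
$|\gamma|_n\le p\Lambda\lambda_k$. Consequently
\[
\sum_{i=1}^nu_i^2=\gamma'S_n\gamma\ge\lambda_k\varepsilon_k^2
\ge2\theta_k|\gamma|_n.
\]
Since $u^2\le\theta_k|u|+(|u|-\theta_k)^+$ for $|u|\le1$, we obtain
$\sum_{i\le n}(|u_i|-\theta_k)^+\ge\theta_k|\gamma|_n$.

Now apply \eqref{near} to the $p$ pairs $(\tau,\delta)=(\theta_k/2,\delta_k)$
and use \eqref{choice}. Almost surely, for all large $n$, we get
$D_n(\beta,\gamma)<0$ for every $\beta$ of norm $\varepsilon$ and its
associated $\gamma$. Lemma 4, in the new coordinates, and \eqref{john} give
$\max_{i\le n}|x_i'\hat\beta_n|<\varepsilon$. Let $\varepsilon\to0$ along a
sequence. \done

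\pf{Proof of Theorem 2(b).} For least squares, the normal equations give
\[
\Big|\sum_{i=1}^nx_i'\gamma\,e_i\Big|
\le|\gamma|_n\max_{i\le n}|x_i'\hat\beta_n|.
\]
If (D1) or (D2) fails, Lemma 5 therefore provides the required errors, with all
$\sigma_i=1$.

Suppose that $\Lambda_n$ is unbounded. Choose $1=m_0<m_1<\cdots$ with
$m_1\ge n_0$ and $\Lambda_{m_k}\ge(4^k+2)m_{k-1}$. Let $(a_{ki})_{i\le m_k}$ be
a row of the hat matrix at time $m_k$ whose absolute sum is $\Lambda_{m_k}$.
The hat matrix is an orthogonal projection, so $\sum_ia_{ki}^2\le1$. Put
$\sigma_1=1$, and choose signs with $\sigma_ia_{ki}=|a_{ki}|$ for
$m_{k-1}<i\le m_k$. Then
\[
\sum_{i\le m_k}\sigma_ia_{ki}\ge\Lambda_{m_k}-2m_{k-1}\ge4^km_{k-1}.
\]

Let the errors be i.i.d., with $e_1=1-m_k$ with probability $2^{-k}/m_k$,
$k\ge1$, and $e_1=1$ otherwise. Then $\E e_1=0$. Set $e_{ki}=e_i$ if
$e_i>1-m_k$, and $e_{ki}=1$ otherwise. We have
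\[
P(e_{ki}\ne e_i\text{ for some }i\le m_k)\le2^{1-k},\qquad
\E e_{ki}=2^{1-k},\qquad\Var\,e_{ki}\le m_{k-1}.
\]
Thus $\sum_{i\le m_k}\sigma_ia_{ki}e_{ki}$ has mean at least $2^{k+1}m_{k-1}$
and variance at most $m_{k-1}$. By Chebyshev's inequality it tends to infinity
in probability, and hence so does $\sum_{i\le m_k}\sigma_ia_{ki}e_i$. Up to
sign, the last sum is a least squares fitted value at time $m_k$ for the design
$\{\sigma_ix_i\}$. So \eqref{fit} fails. \done

\end{document}
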